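\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\Ball}{\mathbf B_2^n}
\newcommand{\vecone}{\mathbf 1_n}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\twonorm}[1]{\lVert#1\rVert_2}
\newcommand{\onenorm}[1]{\lVert#1\rVert_1}
\newcommand{\fnorm}[1]{\lVert#1\rVert_F}
\newcommand{\ip}[1]{\langle#1\rangle}
\let\hat\widehat

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Semidefinite programming on population clustering:\\ an elementary global analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
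\maketitle

\begin{abstract}
A sample of size $n$ is drawn from two sub-gaussian populations in $\R^p$, which may differ in size and in covariance. Zhou (2023) proved that a semidefinite relaxation built from the centered gram matrix partially recovers the two groups once the signal-to-noise ratio is large enough. We give a short, self-contained proof of this theorem, with explicit constants. The deterministic step rests on the fact that the input of the program is a linear function of the gram matrix, and that this function turns the mean effect of the common noise variance into a multiple of the identity. The probabilistic step is one moment generating function bound, which covers independent and correlated features together. The proof uses no Grothendieck inequality, oracle program or nets, and quotes no concentration inequality. With one more page, the same two estimates give an error bound that decays exponentially in the signal-to-noise ratio.
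\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $p$ genetic markers are recorded for each of $n$ individuals, and that we wish to sort the individuals by population of origin. The data form a matrix $X\in\R^{n\times p}$ with independent rows $X_1,\ldots,X_n$. The index set $[n]$ is split into two unknown, nonempty groups $\C_1,\C_2$, and $\E X_i=\mu^{(g)}$ for $i\in\C_g$. The separation of the populations and the average quality of a feature are
\[
\Delta:=\twonorm{\mu^{(1)}-\mu^{(2)}}>0\quad\text{and}\quad\gamma:=\Delta^2/p .
\]
The target is the membership vector $\bar x\in\{-1,1\}^n$, equal to $1$ on $\C_1$ and to $-1$ on $\C_2$. The case of most interest has $\gamma$ small and $p$ much larger than $n$.

\noindent{\bf Estimators.}
Let $E_n=\vecone\vecone^T$ be the matrix of all ones and let $P=I_n-E_n/n$. From the centered data $Y=PX$, with rows $Y_1,\ldots,Y_n$, Zhou~\cite{Zhou23} forms
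\begin{equation}
\label{eq:A}
A:=YY^T-\lambda(E_n-I_n),\qquad\lambda:=\frac{2}{n(n-1)}\sum_{i<j}\ip{Y_i,Y_j},
\end{equation}
and estimates $\bar x\bar x^T$ by a solution $\hat Z$ of
\begin{equation}
\label{eq:sdp}
\text{SDP:}\qquad\text{maximize }\ip{A,Z}\quad\text{subject to}\quad Z\succeq0,\quad I_n\succeq\diag(Z).
\end{equation}
The main theorem of that paper~\cite[Theorem 2.5]{Zhou23} says that, for noise of unit scale and fixed group proportions, the average entrywise error is $O(\xi)$ once $p$ is of order $1/(\xi^2\gamma)$ and $np$ is of order $1/(\xi^2\gamma^2)$, provided that the total variances of the two populations are not too far apart.

The original proof passes to an oracle program with unit diagonal and computes the bias of the oracle matrix block by block. It then applies Grothendieck's inequality, following~\cite{GV15}. The fluctuation of $YY^T$ is split into linear, diagonal and off-diagonal parts, which are bounded by sub-gaussian tail estimates, the Bernstein and Hanson--Wright inequalities, and nets. This is done once for independent features and again for correlated ones.

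\subsection{Contributions}
We reprove the theorem, for both noise models, through three simplifications.

(a) We write $A=\LL(YY^T)$ for a linear map $\LL$ that sends $P$ to a multiple of $I_n$. The image under $\LL$ of the signal and the common noise variance has the sign pattern of $\bar x\bar x^T$, including on the diagonal. Taking this image as the reference matrix removes the oracle program, the reduction to unit diagonal and the bias calculation.

(b) Each bilinear form $q^TYY^Th$ is one quadratic polynomial in independent variables, and its quadratic part has rank at most $p$ in either noise model. One moment generating function bound, averaged over a ball, then controls $\twonorm{YY^T-\E YY^T}$. No separate treatment of cross terms, diagonal entries or correlated features is needed.

(c) Feasible matrices have trace at most $n$, so the operator norm controls the objective directly. The cut norm and Grothendieck's inequality drop out.

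\subsection{Notations and organizations}
For a matrix $M$, we write $\twonorm{M}$ for the operator norm, $\fnorm{M}$ for the Frobenius norm, and $\onenorm{M}=\sum_{i,j}\abs{M_{ij}}$. The inner product is $\ip{M,M'}=\tr(M^TM')$. The Euclidean unit ball of $\R^n$ is $\Ball$, and $\lVert z\rVert_{\psi_2}=\inf\{t>0:\E\exp(z^2/t^2)\le2\}$. We set $w_g=\abs{\C_g}/n$ and $w_{\min}=w_1\wedge w_2$, where $\wedge$ and $\vee$ denote minimum and maximum.

Section~\ref{sec:theory} states the results. Sections~\ref{sec:global} and~\ref{sec:conc} contain the whole proof of the main theorem. Appendix~\ref{sec:exp} proves the exponential bound and is not used elsewhere.

\section{Theory}
\label{sec:theory}

We work with one model that contains both settings of~\cite{Zhou23}.

\begin{definition}{\textnormal{\bf (The noise model)}}
\label{def:model}
The rows of $\Z:=X-\E X$ are $\Z_i=H_iW_i$, where $H_i\in\R^{p\times m}$ is deterministic. The $nm$ coordinates of $W_1,\ldots,W_n\in\R^m$ are independent, have mean zero, and have $\psi_2$-norm at most $C_0$. For $g=1,2$, we assume that $V_g:=\E\twonorm{\Z_i}^2$ is the same for all $i\in\C_g$. The noise level and the signal-to-noise ratio are
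\[
\sigma:=C_0\max_i\twonorm{H_i}>0\quad\text{and}\quad
s^2:=\frac{\Delta^2}{\sigma^2}\wedge\frac{np\gamma^2}{\sigma^4}.
\]
\end{definition}

Taking $H_i=I_p$ gives independent entries, which is assumption (A1) of~\cite{Zhou23}, with $\sigma=C_0$. Taking $W_i$ isotropic and $H_i$ constant on each group gives the anisotropic model of~\cite[Lemma 2.4]{Zhou23}, with $\sigma^2=C_0^2\max_i\twonorm{\mathrm{Cov}(\Z_i)}$.

\subsection{Main results}
We keep the assumption of~\cite{Zhou23} on the variance profiles, and its label:
\begin{equation}
\tag{A2}\label{eq:A2}
\abs{V_1-V_2}\le\tfrac13\,\xi np\gamma\quad\text{for some }0<\xi<1/2 .
\end{equation}

\begin{theorem}
\label{thm:main}
Let $n\ge4$ and let $X$ follow Definition~\ref{def:model}. Suppose that \eqref{eq:A2} holds and that, with $C=324^2$,
\begin{equation}
\label{eq:sep}
p\gamma\ge\frac{C\sigma^2}{\xi^2}\quad\text{and}\quad np\ge\frac{C\sigma^4}{\xi^2\gamma^2}.
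\end{equation}
Then with probability at least $1-2e^{-n}$, every solution $\hat Z$ of~\eqref{eq:sdp} satisfies
\[
\frac{\onenorm{\hat Z-\bar x\bar x^T}}{n^2}\le\frac{2\xi}{w_{\min}^2}
\quad\text{and}\quad
\frac{\fnorm{\hat Z-\bar x\bar x^T}^2}{n^2}\le\frac{4\xi}{w_{\min}^2}.
\]
\end{theorem}

\noindent{\bf Discussions.}
Theorem~\ref{thm:main} implies both cases of~\cite[Theorem 2.5]{Zhou23}. The bounds there are larger by the Grothendieck constant $K_G\ge\pi/2$, and the further hypothesis $\xi=\Omega(1/(nw_{\min}))$ is imposed. The probability there is $1-2e^{-cn}$ for an absolute constant $c$. With $c=1/5$ this is negative for $n\le3$, so assuming $n\ge4$ loses nothing.

For the anisotropic case, \cite{Zhou23} refers to its display (18), which is~\eqref{eq:sep} written without the absolute constant. We read it with the constant. The proof there requires one, in the last inequality of its Theorem 5.3, and the later version~\cite{Zhou24} writes the constants out.

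Our two estimates also give an exponential rate.

\begin{theorem}
\label{thm:exp}
Let $n\ge4$ and let $X$ follow Definition~\ref{def:model}. Suppose that \eqref{eq:A2} holds with $\xi\le w_{\min}^2/3$, and that $sw_{\min}^2\ge6000$. Then with probability at least $1-2e^{-n}-n^{-2}$, every solution $\hat Z$ of~\eqref{eq:sdp} satisfies
\[
\onenorm{\hat Z-\bar x\bar x^T}/n^2\le\exp(-10^{-6}s^2w_{\min}^4).
\]
\end{theorem}

This rate was announced in~\cite[Theorem 2.7]{Zhou23}, with the proof deferred; see~\cite{Zhou24}. Our restriction on $\xi$ holds whenever the bound $2K_G\xi/w_{\min}^2$ of~\cite[Theorem 2.5]{Zhou23} is at most $1$.

\subsection{Related work}
The estimator, the model and both error rates are due to Zhou~\cite{Zhou23,Zhou24}. The global analysis in~\cite{Zhou24} still rests on Grothendieck's inequality, a bias correction and an anisotropic Hanson--Wright inequality. We know of no other proof for the program~\eqref{eq:sdp}. Giraud and Verzelen~\cite{GV19} obtain exponential rates for the $k$-means relaxation, and Chen and Yang~\cite{CY26} find the sharp exponent for that relaxation under isotropic Gaussian noise. These results concern a different feasible set.

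Several of our steps have precedents. Turning the sign pattern of a reference matrix into an $\ell_1$ error bound is the method of Gu\'edon and Vershynin~\cite{GV15}, also used in~\cite[Lemma 3.7]{Zhou23}. The expression of $\lambda$ as a trace appears in the appendix of~\cite{Zhou23}. Pairing the operator norm with a trace constraint is standard; see~\cite{MVW17} for its use in clustering. Lemma~\ref{lem:quad} is a form of the Hanson--Wright inequality~\cite{RV13}. We prove it by Ziemann's coordinatewise Gaussian replacement~\cite{Zie25}, carrying the linear and diagonal terms along, and its scalar estimates are textbook ones~\cite[Chapter 2]{Ver18}. Averaging over a perturbed direction, as in Lemma~\ref{lem:ball}, is an elementary version of the PAC-Bayesian method for gram matrices~\cite{Cat16}. The appendix follows the projection and order statistics argument of Fei and Chen~\cite{FC19}.

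\section{The estimator and the global analysis}
\label{sec:global}

Let $\Psi:=YY^T-\E YY^T$. We need one deterministic and one probabilistic statement, both in the setting of Definition~\ref{def:model}.

\begin{lemma}{\textnormal{\bf (Reduction to the operator norm)}}
\label{lem:det}
If $n\ge4$, every solution $\hat Z$ of~\eqref{eq:sdp} satisfies
\[
\frac{\onenorm{\hat Z-\bar x\bar x^T}}{n^2}\le\frac{3\abs{V_1-V_2}+6\twonorm{\Psi}}{w_{\min}^2\,n\Delta^2}.
\]
\end{lemma}

\begin{theorem}{\textnormal{\bf (Concentration of the gram matrix)}}
\label{thm:conc}
If $s\ge8$, then $\twonorm{\Psi}\le54\,n\Delta^2/s$ with probability at least $1-2e^{-n}$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}
Condition~\eqref{eq:sep} says that $s\ge324/\xi$. By Theorem~\ref{thm:conc}, $6\twonorm{\Psi}\le\xi n\Delta^2$ with probability at least $1-2e^{-n}$. By~\eqref{eq:A2}, $3\abs{V_1-V_2}\le\xi n\Delta^2$. Lemma~\ref{lem:det} now gives the $\ell_1$ bound. The Frobenius bound follows because the entries of $\hat Z-\bar x\bar x^T$ lie in $[-2,2]$. \qed

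\subsection{Proof of Lemma~\ref{lem:det}}
\label{sec:det}
Since $Y^T\vecone=0$, the entries of $YY^T$ sum to zero, and so $\lambda=-\tr(YY^T)/(n(n-1))$. Thus
\[
A=\LL(YY^T),\quad\text{where}\quad\LL(M):=M+\frac{\tr M}{n(n-1)}(E_n-I_n).
\]
The map $\LL$ is linear. As $\tr P=n-1=\twonorm{E_n-I_n}$ and $\abs{\tr M}\le n\twonorm{M}$, it satisfies
\begin{equation}
\label{eq:L}
\LL(P)=(1-1/n)I_n\quad\text{and}\quad\twonorm{\LL(M)}\le2\twonorm{M}.
\end{equation}

Let $d=\mu^{(1)}-\mu^{(2)}$ and $u=P\bar x/2$. The vector $u$ equals $w_2$ on $\C_1$ and $-w_1$ on $\C_2$, and
\begin{equation}
\label{eq:Y}
Y=ud^T+P\Z,\qquad\twonorm{u}^2=nw_1w_2\le n/4 .
\end{equation}
By independence of the rows, $\E\Z\Z^T=VI_n+\Gamma$, where $V=\frac12(V_1+V_2)$ and $\Gamma=\frac12(V_1-V_2)\diag(\bar x)$. Hence
\begin{equation}
\label{eq:N}
YY^T=\Delta^2uu^T+VP+N,\qquad N:=P\Gamma P+\Psi,\qquad\twonorm{N}\le\tfrac12\abs{V_1-V_2}+\twonorm{\Psi}.
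\end{equation}
Applying $\LL$, we obtain $A=S+\LL(N)$ with the reference matrix
\[
S:=\Delta^2\Big(uu^T+\frac{w_1w_2}{n-1}(E_n-I_n)\Big)+V(1-1/n)I_n .
\]
If $i$ and $j$ lie in the same group, including when $i=j$, then $S_{ij}\ge\Delta^2w_{\min}^2$. Otherwise $S_{ij}=-\Delta^2w_1w_2\frac{n-2}{n-1}$. Since $n\ge4$, we have $\bar x_i\bar x_jS_{ij}\ge\frac23w_{\min}^2\Delta^2$ for all $i,j$.

Let $D=\bar x\bar x^T-\hat Z$. Feasibility gives $\abs{\hat Z_{ij}}\le1$, so $D_{ij}=\bar x_i\bar x_j\abs{D_{ij}}$. Optimality gives $\ip{A,D}\le0$. Therefore
\begin{equation}
\label{eq:basic}
\tfrac23w_{\min}^2\Delta^2\onenorm{D}\le\ip{S,D}\le-\ip{\LL(N),D}.
\end{equation}
Both $\bar x\bar x^T$ and $\hat Z$ are positive semidefinite with trace at most $n$. The right side of~\eqref{eq:basic} is thus at most $2n\twonorm{\LL(N)}\le4n\twonorm{N}$, and the lemma follows from~\eqref{eq:N}. \qed

\section{Proof of Theorem~\ref{thm:conc}}
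\label{sec:conc}

We use two general lemmas, which are proved at the end of this section.

\begin{lemma}{\textnormal{\bf (Quadratic polynomials)}}
\label{lem:quad}
Let $\zeta$ have independent mean-zero coordinates with $\E\exp(\zeta_k^2)\le2$. Let $f=\zeta^TM\zeta+b^T\zeta$, where $\twonorm{M}\le1/32$. Then
\[
\log\E\exp(f-\E f)\le32\fnorm{M}^2+4\twonorm{b}^2 .
\]
\end{lemma}

\begin{lemma}{\textnormal{\bf (Averaging over the ball)}}
\label{lem:ball}
Let $\eta$ be uniform on $\Ball$. For every symmetric $M\in\R^{n\times n}$,
\[
\cosh(\twonorm{M}/3)\le3^n\,\E\cosh(\eta^TM\eta).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Replacing $X,W_i,H_i$ by $X/\sigma$, $W_i/C_0$, $C_0H_i/\sigma$, we may assume that $C_0=\sigma=1$. Then $\twonorm{H_i}\le1$ and $s^2=\Delta^2\wedge(n\Delta^4/p)$. Stack $W_1,\ldots,W_n$ into one vector $\zeta\in\R^{nm}$. For $q\in\Ball$, equation~\eqref{eq:Y} gives
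\[
Y^Tq=\ip{u,q}d+L_q\zeta,\quad\text{where}\quad L_q:=\big[(Pq)_1H_1,\ldots,(Pq)_nH_n\big]\in\R^{p\times nm}.
\]
Here $\twonorm{L_q}\le1$, because $L_qL_q^T=\sum_i(Pq)_i^2H_iH_i^T\preceq I_p$. So for $q,h\in\Ball$, the form $q^TYY^Th$ equals a constant plus $\zeta^TM\zeta+b^T\zeta$, where
\[
M=L_q^TL_h\quad\text{and}\quad b=\ip{u,q}L_h^Td+\ip{u,h}L_q^Td .
\]
The matrix $M$ has norm at most $1$ and rank at most $p$, so $\fnorm{M}^2\le p$. Also $\twonorm{b}\le2\twonorm{u}\Delta\le\sqrt n\,\Delta$. Lemma~\ref{lem:quad} yields, for all $q,h\in\Ball$ and $\abs{\theta}\le1/32$,
\begin{equation}
\label{eq:mgf}
\log\E\exp(\theta\,q^T\Psi h)\le\theta^2(32p+4n\Delta^2)\le36\,\theta^2n\Delta^4/s^2 .
\end{equation}

Take $\theta=s/(4\Delta^2)\le1/(4s)\le1/32$, so that the right side of~\eqref{eq:mgf} is $9n/4$. Apply Lemma~\ref{lem:ball} to $\theta\Psi$, with $\eta$ independent of the data. By Fubini's theorem and~\eqref{eq:mgf}, used with $q=h=\eta$ and $\pm\theta$,
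\[
\E\cosh(\theta\twonorm{\Psi}/3)\le3^ne^{9n/4}.
\]
If $\twonorm{\Psi}>54n\Delta^2/s$, the hyperbolic cosine exceeds $\frac12e^{9n/2}$. By Markov's inequality, this has probability at most $2\cdot3^ne^{-9n/4}\le2e^{-n}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:quad}}
Let $z$ be one coordinate of $\zeta$. We first check that
\begin{equation}
\label{eq:scalar}
\E e^{tz}\le e^{t^2}\quad(t\in\R)\qquad\text{and}\qquad\E e^{a(z^2-\E z^2)}\le e^{a^2}\quad(\abs{a}\le1).
\end{equation}
For $\abs{t}\le1$, the inequality $e^x\le x+e^{x^2}$ and Jensen's inequality give $\E e^{tz}\le\E e^{t^2z^2}\le2^{t^2}$. For $\abs{t}>1$, the inequality $tz\le t^2/4+z^2$ gives $\E e^{tz}\le2e^{t^2/4}\le e^{t^2}$. For the second claim, the power series gives $e^{az^2}\le1+az^2+a^2(e^{z^2}-1)$, so that $\E e^{az^2}\le1+a\E z^2+a^2\le e^{a\E z^2+a^2}$.

Let $G=(G_k)$ be a standard Gaussian vector independent of $\zeta$. By~\eqref{eq:scalar} and the Cauchy--Schwarz inequality, for $t\in\R$ and $\abs{a}\le1/2$,
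\begin{equation}
\label{eq:swap}
\E e^{t\zeta_k+a(\zeta_k^2-\E\zeta_k^2)}\le e^{2a^2+2t^2}=e^{2a^2}\,\E e^{2tG_k}.
\end{equation}
We may take $M$ symmetric, since symmetrizing increases neither norm. Let $M_0$ be its off-diagonal part and let $f_0(x)=x^TM_0x+b^Tx$. Then
\[
f-\E f=f_0(\zeta)+\sum_kM_{kk}(\zeta_k^2-\E\zeta_k^2),
\]
and $f_0$ is affine in each coordinate. We can therefore apply~\eqref{eq:swap} to $\zeta_1,\zeta_2,\ldots$ in turn, each time conditioning on all other variables. This gives
\begin{equation}
\label{eq:gauss}
\log\E e^{f-\E f}\le2\sum_kM_{kk}^2+\log\E e^{f_0(2G)}.
\end{equation}
By rotation invariance, $f_0(2G)$ has the law of $\sum_k(\alpha_kG_k^2+\beta_kG_k)$, where the $\alpha_k$ are the eigenvalues of $4M_0$ and $\sum_k\beta_k^2=4\twonorm{b}^2$. Since $\abs{\alpha_k}\le8\twonorm{M}\le1/4$,
\[
\log\E e^{\alpha_kG_k^2+\beta_kG_k}=-\tfrac12\log(1-2\alpha_k)+\frac{\beta_k^2}{2(1-2\alpha_k)}\le\alpha_k+2\alpha_k^2+\beta_k^2 .
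\]
As $\sum_k\alpha_k=4\tr M_0=0$, the sum over $k$ is at most $32\fnorm{M_0}^2+4\twonorm{b}^2$. Substituting in~\eqref{eq:gauss} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:ball}}
After changing the sign of $M$ if necessary, pick a unit vector $q$ with $q^TMq=\twonorm{M}$. The vector $y=(2q+\eta)/3$ is uniform on a subset of $\Ball$ of relative volume $3^{-n}$. Since $\E\eta=0$,
\[
\E\,y^TMy=\tfrac19\big(4\twonorm{M}+\E\,\eta^TM\eta\big)\ge\twonorm{M}/3 .
\]
By Jensen's inequality, $\cosh(\twonorm{M}/3)\le\E\cosh(y^TMy)\le3^n\,\E\cosh(\eta^TM\eta)$. \qed

\section{Conclusion}
Partial recovery by the program~\eqref{eq:sdp} follows from two inequalities, \eqref{eq:basic} and~\eqref{eq:mgf}, and these also account for the hypotheses. The correction by $\lambda$ moves the common noise variance to the diagonal, where it does no harm, so only the difference $V_1-V_2$ enters~\eqref{eq:A2}. The terms $n\Delta^2$ and $p$ in~\eqref{eq:mgf} produce the two conditions in~\eqref{eq:sep}, on the number of features and on the total data size respectively.

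\appendix
\section{Proof of Theorem~\ref{thm:exp}}
\label{sec:exp}

We keep the notation of Section~\ref{sec:det} and the normalization $C_0=\sigma=1$. Set
\[
\rho=w_{\min}^2n\Delta^2,\qquad\ell=(sw_{\min}^2/432)^2,\qquad\varepsilon=e^{-\ell/4},\qquad k=1\vee\lfloor\varepsilon n/2\rfloor .
\]
Since $4\cdot432^2<10^6$, it suffices to show that $\onenorm{D}\le\varepsilon n^2$. We have $\ell\ge192$ and $k\ge\varepsilon n/4$, and hence $en/k\le4e^{1+\ell/4}\le e^{\ell/3}$.

\noindent{\bf Row sums of the noise.}
For $J\subset[n]$ with $\abs{J}=k$, let $\bar x_J$ agree with $\bar x$ on $J$ and vanish elsewhere. Apply~\eqref{eq:mgf} with $q=-\bar x_J/\sqrt k$, $h=\bar x/\sqrt n$ and $\theta=w_{\min}^2s^2\sqrt{k/n}\,/(2592\Delta^2)\le1/32$. Markov's inequality gives
\[
\mathbb P\big(-\bar x_J^T\Psi\bar x>k\rho/36\big)\le e^{k\ell-2k\ell}=e^{-k\ell}.
\]
The union over all such $J$ has probability at most $(en/k)^ke^{-k\ell}\le(en/k)^{-2k}\le n^{-2}$, because $(en/k)^k$ increases with $k$ on $[1,n]$. Together with Theorem~\ref{thm:conc}, this shows that with probability at least $1-2e^{-n}-n^{-2}$,
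\begin{equation}
\label{eq:event}
\max_{\abs{J}=k}\frac1k\sum_{i\in J}\big(-\bar x_i(\Psi\bar x)_i\big)\le\frac{\rho}{36}
\quad\text{and}\quad
6\twonorm{\Psi}\le\frac{324}{6000}\,\rho<\frac{\rho}{18}.
\end{equation}

\noindent{\bf The deterministic step.}
Assume~\eqref{eq:event}, and suppose that $r:=\onenorm{D}/n>\varepsilon n$. Let $a=D\bar x/n$. The numbers $\bar x_ia_i=\frac1n\sum_j\abs{D_{ij}}$ lie in $[0,2]$ and sum to $r$. So the weights $\bar x_ia_i/r$ sum to $1$, and each is at most $1\wedge\frac{2}{\varepsilon n}\le\frac1k$. An average with such weights is at most the average of the $k$ largest terms. Hence~\eqref{eq:event} gives
\begin{equation}
\label{eq:order}
-a^T\Psi\bar x\le r\rho/36 .
\end{equation}

Let $Q=I_n-\bar x\bar x^T/n$. Expanding the identity $QDQ=-Q\hat ZQ$ gives
\[
D=a\bar x^T+\bar xa^T-K,\quad\text{where}\quad K:=Q\hat ZQ+\frac rn\,\bar x\bar x^T\succeq0 .
\]
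Taking traces, $\tr K=2r-\tr D\le2r$. By~\eqref{eq:basic} and~\eqref{eq:L},
\begin{equation}
\label{eq:local}
\tfrac23\,r\rho\le4r\twonorm{N}-2a^T\LL(N)\bar x .
\end{equation}
Next,
\[
\LL(N)\bar x=\Psi\bar x+P\Gamma P\bar x+\frac{\tr N}{n(n-1)}(E_n-I_n)\bar x .
\]
The entries of the last term are at most $\twonorm{N}$ in absolute value. Those of the middle term are at most $\abs{V_1-V_2}$ in absolute value, since $(\Gamma P\bar x)_i=(V_1-V_2)\abs{u_i}$ with $\abs{u_i}\in[0,1]$. Insert these bounds and~\eqref{eq:order} into~\eqref{eq:local}, and divide by $r=\sum_i\abs{a_i}$. Using~\eqref{eq:N}, we get
\[
\tfrac23\,\rho\le6\twonorm{N}+2\abs{V_1-V_2}+\frac{\rho}{18}\le5\abs{V_1-V_2}+6\twonorm{\Psi}+\frac{\rho}{18}.
\]
Assumption~\eqref{eq:A2} with $\xi\le w_{\min}^2/3$ gives $\abs{V_1-V_2}\le\rho/9$. By~\eqref{eq:event}, the right side is then strictly less than $(\frac59+\frac1{18}+\frac1{18})\rho=\frac23\rho$, a contradiction. \qed

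\end{document}
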